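\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate,fullpage}

\newcommand{\sL}{\mathscr L}
\newcommand{\sJ}{\mathscr J}
\newcommand{\sP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bd}{\mathbf d}
\newcommand{\bLambda}{\boldsymbol\Lambda}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bPi}{\boldsymbol\Pi}
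\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Sharp Uniqueness Conditions for Weighted Trace Minimization in Control Device Design and Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when the weighted trace of the stabilizing solution of an operator-valued Riccati equation has a unique minimizer over a parametrized family of sensors or actuators. Cheung's uniqueness theorems require a large penalty parameter and, under a trace constraint, a large stability margin. We remove both requirements for almost every weight of suitable finite rank. Let the state space be real and let the weight be generated by $r$ initial states. For a Lipschitz family of stabilizing devices with $d$ parameters, and for any penalty and constraint, all minimizers have the same Riccati operator for almost every choice of $r\ge d+1$ states. For a $C^{1,1}$ family on $\R^d$ with a quadratic penalty of any positive size, $r\ge d$ suffices. Both counts are sharp. Under approximate observability the optimal control operator is unique as well. For the Dirichlet heat and damped wave equations with full state weighting, the optimal placement of finitely many equal ball-shaped actuators is unique up to relabeling for almost every single initial state. Finally, for a stable system and a prescribed weight of finite cost, we find the exact penalty threshold that guarantees uniqueness for all families with given bounds on size and curvature.
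\end{abstract}

\maketitle

\section{Introduction}

This work concerns the uniqueness of optimal sensors and actuators, or \emph{control devices}, for linear systems on a Hilbert space $H$. In the linear quadratic regulator (LQR) setting, a design $p$ determines a bounded control operator $\bB(p)$, and one minimizes
$$
\int_0^\infty \big[(z,\bQ z)+(u,\mathbf Ru)\big]\,dt
\quad\text{subject to}\quad
\dot z=\bA^*z+\bB(p)u,\quad z(0)=z_0 .
$$
With $\bG_p:=\bB(p)\mathbf R^{-1}\bB(p)^*$, the optimal cost is $(z_0,\bX_pz_0)$, where $\bX_p$ is the stabilizing solution of
$$
\bA\bX+\bX\bA^*-\bX\bG_p\bX+\bQ=\mathbf 0 .
$$
The total cost of $r$ initial states $Z=(z_1,\dots,z_r)$ is $\tr(\bX_p\bW_Z)$, with $\bW_Z:=\sum_{i}z_i\otimes z_i$. The design problem is thus to minimize $\tr(\bX_p\bW)$ over $p$ for a given weight $\bW$. Sensor design for the K\'alm\'an filter has the same form.

The problem goes back to \cite{bensoussan}. Existence and approximation of optimal actuator locations are treated in \cite{morris}, and shape and topological derivatives in \cite{kks,aw}. Uniqueness is known mainly for convex or perturbative problems. For stable finite-dimensional systems, Belabbas \cite{belabbas} proved it for freely chosen orthonormal sensors of small gain and generic positive definite weights. Results for Gramian-based and spectral criteria appear in \cite{ptz,sato,tz}. For general nonlinear parametrizations $p\mapsto\bG_p$, the closest work is that of Cheung \cite{cheung}, who considers exponentially stable systems and the functionals
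\begin{align}
\cJ_\beta(p)&:=\tr(\bX_p\bW)+\frac\beta2\norm p^2, \label{eq:J1}\\
\cJ_{\beta,\gamma}(p)&:=\tr(\bX_p\bW)+\frac\beta2\big[\tr(\bG_p)-\gamma\big]^2. \label{eq:J2}
\end{align}
Theorem 2 of that paper gives a unique minimizer of \eqref{eq:J1} when $\beta$ exceeds a contraction constant. Its Theorem 3 and Corollary 1 assert uniqueness for \eqref{eq:J2}, and for the constraint $\tr(\bG_p)=\gamma$, when the decay rate of the semigroup is also large.

Our main results replace these size conditions by a count of initial states. We describe them for real $H$; on a complex space each state counts twice. We assume that each design has a stabilizing Riccati solution, but not that the uncontrolled system is stable. For \eqref{eq:J1}, let $p\mapsto\bG_p$ be locally $C^{1,1}$ on $\R^d$. Theorem \ref{thm:penalty} shows that for \emph{every} $\beta>0$ and almost every choice of $r\ge d$ initial states, all minimizers have the same Riccati operator. Theorem \ref{thm:general} gives the same conclusion with $r\ge d+1$ for locally Lipschitz families on any subset of $\R^d$ and any penalty. This covers \eqref{eq:J2}, the exact constraint and the unpenalized problem. Under approximate observability the optimal $\bG_p$ is then unique, and so is $p$ if the parametrization is injective. In both theorems, one state fewer allows nonuniqueness on an open set of data. The second of these examples also shows that, under the remaining hypotheses of \cite[Theorem 3]{cheung}, no penalty and no decay rate is large enough to force uniqueness.

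In infinite dimensions the count can drop to one, whatever the number of parameters. Theorem \ref{thm:one} proves this when the differences $\bG_p-\bG_q$ have infinite rank and the system is approximately observable. It also applies when these differences have rough range, for classes of parabolic and hyperbolic systems. In particular, for the Dirichlet heat and damped wave equations with $\bQ=\bI$, the optimal placement of $m$ equal ball-shaped actuators is unique up to relabeling for almost every initial state (Corollary \ref{cor:pde}).

If the weight is prescribed, a large penalty cannot be avoided in general. Under the hypotheses of \cite[Theorem 2]{cheung}, Theorem \ref{thm:threshold} replaces the contraction constant by a threshold that is exact, for each system, over all families with given bounds on size and curvature. It is at most the curvature bound times the uncontrolled cost times the square of an $\cH_\infty$ norm.

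The standard route to generic uniqueness is the almost everywhere differentiability of the optimal value \cite{zajicek}; see \cite{cox} for a general criterion of this kind. It separates two minimizers whose gradients with respect to the data differ. Here it yields only $(\bX_p-\bX_q)z_i=0$ for all $i$. Counting dimensions in the pair $(p,q)$, as in \cite{sontag}, would then call for $2d+1$ states. We reach the sharp counts by a second-order argument, which shows that the exceptional data depend in a Lipschitz way on \emph{one} of the two minimizers and on the coordinates transverse to a finite-dimensional subspace. The passage from a two-point optimality inequality to a Lipschitz graph is modeled on its use in optimal transport \cite{mpw}.

After fixing notation in \S\ref{sec:notation}, we study the Riccati equation and its dual in \S\ref{sec:riccati} and prove the second-order result in \S\ref{sec:forms}. The two design problems are treated in \S\ref{sec:p1} and \S\ref{sec:p2}, and \S\ref{sec:discussion} discusses the scope of the results. No theorem of \cite{cheung} is used in the proofs.

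\section{Notation}\label{sec:notation}

Let $H$ be a separable Hilbert space over $\F=\R$ or $\mathbb C$, and put $\nu:=\dim_\R\F$. The inner product is linear in its second argument, and $(z\otimes z)\phi:=(z,\phi)z$. We write $\sL(H)$ and $\sL^s(H)$ for the bounded and the bounded self-adjoint operators, with norm $\norm\cdot$. For $\bD\in\sL^s(H)$, $\ind\bD$ is the supremum of the dimensions of the subspaces on which $\bD$ is positive definite. By the spectral theorem,
\begin{equation}\label{eq:rank}
\rank\bD=\ind\bD+\ind(-\bD).
\end{equation}
Parameter spaces are real; a complex one is regarded as a real one. We denote $s$-dimensional Hausdorff measure by $\cH^s$. For sets of operators it refers to the operator norm.

\subsection{Trace-Class Operators and Weights}
The space $\sJ_1^s(H)$ of self-adjoint trace-class operators carries the norm $\norm\bT_1:=\tr|\bT|$. A weight is a bounded operator $\bW\ge0$. Fix an orthonormal basis $(e_k)$ and put $w_k:=\bW^{1/2}e_k$. For $\bX\ge0$ we set $\tr(\bX\bW):=\sum_k(w_k,\bX w_k)$, which is the usual trace if $\bX$ or $\bW$ is of trace class.

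\subsection{Semigroups}
Throughout, $\bA$ generates a $C_0$-semigroup $\bS(t)$ and $\bQ\in\sL^s(H)$ is nonnegative. Integrals of operators are taken in the strong sense. We call $\bA$ \emph{stable} if $\norm{\bS(t)}\le Me^{-\alpha t}$ with $\alpha>0$. \emph{Approximate observability} is the condition
\begin{equation}\label{eq:O}
\bQ\bS^*(t)z=0\ \text{ for all }t\ge0\quad\Longrightarrow\quad z=0,
\end{equation}
which holds, for instance, if $\bQ$ is injective. Both properties are assumed only where stated.

\subsection{Negligible Sets}
Let $\cZ$ be a real separable Hilbert space. We call a Borel probability measure on $\cZ$ \emph{diffuse} if the coordinates in some orthonormal basis $(f_k)$ are independent and have densities. Every nondegenerate Gaussian measure is diffuse. A set is \emph{negligible} if, for each diffuse measure, it is contained in a Borel null set, and ``almost every'' refers to this notion. Countable unions of negligible sets are negligible, and their complements are dense. In finite dimensions the negligible sets are the Lebesgue null sets.

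We shall use the following consequence of Fubini's theorem. Let $\mu$ be diffuse with basis $(f_k)$, and let $F$ be a subspace of $\operatorname{span}\{f_1,\dots,f_n\}$ for some $n$. A Borel set that meets each translate of $F$ in a Lebesgue null subset of that translate is $\mu$-null.

The space $H^r$ is given the real inner product $\re\sum_i(z_i,z_i')$.

\section{The Riccati Equation and Its Dual}\label{sec:riccati}

The first three subsections collect mostly classical facts, with proofs in the form that we need. The last one studies the rank of the difference of two Riccati operators.

\subsection{Sylvester's Equation}

\begin{lemma}\label{lem:sylvester}
Let $\bF_1,\bF_2$ generate exponentially stable semigroups $\bT_1,\bT_2$, and let $\bP\in\sL(H)$. Then $\bY=\int_0^\infty\bT_1^*(t)\bP\bT_2(t)\,dt$ is the only bounded operator with
$$
(\bF_1\phi,\bY\zeta)+(\phi,\bY\bF_2\zeta)=-(\phi,\bP\zeta),\qquad \phi\in\cD(\bF_1),\ \zeta\in\cD(\bF_2).
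$$
\end{lemma}

\begin{proof}
If $\bY$ is a solution, the derivative of $(\bT_1(t)\phi,\bY\bT_2(t)\zeta)$ is $-(\bT_1(t)\phi,\bP\bT_2(t)\zeta)$, and integration gives the formula. Conversely, the formula gives $(\bT_1(t)\phi,\bY\bT_2(t)\zeta)=\int_t^\infty(\bT_1(\tau)\phi,\bP\bT_2(\tau)\zeta)\,d\tau$. Differentiate at $t=0$.
\end{proof}

\subsection{The Stabilizing Solution}

\begin{definition}
An operator $\bG\in\sL^s(H)$ is \emph{admissible} if there is $\bX\in\sL^s(H)$ such that
\begin{equation}\label{eq:are}
(\bA^*\phi,\bX\zeta)+(\phi,\bX\bA^*\zeta)-(\bX\phi,\bG\bX\zeta)+(\phi,\bQ\zeta)=0,\qquad\phi,\zeta\in\cD(\bA^*),
\end{equation}
and $\bA^*-\bG\bX$ generates an exponentially stable semigroup $\bT(t)$.
\end{definition}

By \cite[Theorem 6.2.7]{cz}, $\bG\ge0$ is admissible if $(\bA^*,\bG^{1/2})$ is exponentially stabilizable and $(\bQ^{1/2},\bA^*)$ is exponentially detectable. In particular, every $\bG\ge0$ is admissible when $\bA$ is stable. Equation \eqref{eq:are} implies that $\bX\cD(\bA^*)\subset\cD(\bA)$ and that $\bA\bX+\bX\bA^*-\bX\bG\bX+\bQ=\mathbf 0$ on $\cD(\bA^*)$.

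\begin{lemma}\label{lem:smooth}
For admissible $\bG$ the operator $\bX=\bX(\bG)$ is unique. The admissible set is open in $\sL^s(H)$, the map $\bG\mapsto\bX(\bG)$ is $C^\infty$ on it, and
\begin{equation}\label{eq:rep}
\bX=\int_0^\infty\bT^*(\bQ+\bX\bG\bX)\bT\,dt,\qquad
\bd\bX(\bG)[\bE]=-\int_0^\infty\bT^*\bX\bE\bX\bT\,dt .
\end{equation}
If $\bG\ge0$, then $\bX\ge0$. If also \eqref{eq:O} holds, then $\bX$ is injective.
\end{lemma}

\begin{proof}
The difference of two solutions $\bX_1,\bX_2$ solves the equation of Lemma \ref{lem:sylvester} with $\bF_j=\bA^*-\bG\bX_j$ and $\bP=\mathbf 0$, so it vanishes. The same lemma gives the first formula in \eqref{eq:rep}. It also shows that $\bX+\bD$ solves \eqref{eq:are} for $\bG+\bE$ if and only if
$$
\bD+\int_0^\infty\bT^*\big[\bD\bG\bD+(\bX+\bD)\bE(\bX+\bD)\big]\bT\,dt=\mathbf 0 .
$$
The left side is a continuous polynomial in $(\bD,\bE)$ whose derivative in $\bD$ at the origin is the identity. The implicit function theorem gives a smooth solution $\bD(\bE)$ for small $\bE$, with the stated derivative. This solution is stabilizing, since exponential stability persists under small bounded perturbations.

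Let $\bG\ge0$. Then $\bX\ge0$ by \eqref{eq:rep}. If $\bX z=0$, then \eqref{eq:rep} gives $\bQ\bT(t)z=0$ and $\bG\bX\bT(t)z=0$ for all $t$. By variation of constants $\bT(t)z=\bS^*(t)z$, and \eqref{eq:O} gives $z=0$.
\end{proof}

\subsection{Convexity and the Dual Problem}
In this subsection $\bA$ is stable and $f(0)<\infty$, where $f(\bG):=\tr(\bX(\bG)\bW)$. For $\bG\ge0$, the dual equation $(\bA^*-\bG\bX)\bLambda+\bLambda(\bA-\bX\bG)=-\bW$ has the solution $\bLambda=\int_0^\infty\bT\bW\bT^*dt$. We put
$$
\bPhi(\bG):=\bX\bLambda\bX,\qquad h:=\sup_{\omega\in\R}\norm{(i\omega-\bA)^{-1}\bQ^{1/2}}\le\frac M\alpha\norm\bQ^{1/2},
$$
complexifying $H$ if necessary. Convexity of the LQR cost in the actuator weights was used in \cite{dmk}, and a form of \eqref{eq:subgrad} below for actuator supports is \cite[Proposition 3.5]{aw}. The point of the next lemma is that its bound on $\bPhi$ involves neither the size of $\bG$ nor the decay constants of $\bT(t)$.

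\begin{lemma}\label{lem:convex}
For all nonnegative $\bG,\bG'\in\sL^s(H)$ we have $\tr\bPhi(\bG)\le h^2f(\bG)\le h^2f(0)$ and
\begin{equation}\label{eq:subgrad}
f(\bG')\ge f(\bG)-\tr\big(\bPhi(\bG)(\bG'-\bG)\big).
\end{equation}
Moreover, $f$ is Lipschitz on the nonnegative cone. Along any curve in this cone that starts at $\bG$ with velocity $\bE$, its derivative is $-\tr(\bPhi(\bG)\bE)$.
\end{lemma}

\begin{proof}
We first show that $\bG\mapsto(w,\bX(\bG)w)$ is convex on the cone. By density we may take $w\in\cD(\bA^*)$. Let $\bG=\theta_1\bG_1+\theta_2\bG_2$ be a convex combination. Put $z_j=\bT_j(t)w$, $x_j=\bX(\bG_j)z_j$, $z=\sum\theta_jz_j$ and $x=\bX(\bG)z$. Then $\dot z=\bA^*z-\sum\theta_j\bG_jx_j$, and \eqref{eq:are} gives
$$
-\frac d{dt}(z,x)=(z,\bQ z)+\sum_j\theta_j\big[2\re(\bG_jx_j,x)-(x,\bG_jx)\big]
\le\sum_j\theta_j\big[(z_j,\bQ z_j)+(x_j,\bG_jx_j)\big].
$$
Integrating and using \eqref{eq:rep} proves convexity.

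Now put $f_k(\bG):=(w_k,\bX(\bG)w_k)$ and $x_k(t):=\bX\bT(t)w_k$. Then
\begin{equation}\label{eq:fk}
\bd f_k(\bG)[\bE]=-\int_0^\infty(x_k,\bE x_k)\,dt,\qquad \bPhi(\bG)=\sum_k\int_0^\infty x_k\otimes x_k\,dt .
\end{equation}
In particular $f_k(\bG)\le f_k(0)$. Lemma \ref{lem:sylvester} with $\bF_1=\bA^*$ and $\bF_2=\bA^*-\bG\bX$ gives $\bX=\int_0^\infty\bS\bQ\bT\,dt$. Hence
$$
x_k(t)=\int_0^\infty\bS(\tau)\bQ^{1/2}y_k(t+\tau)\,d\tau,\qquad y_k(t):=\bQ^{1/2}\bT(t)w_k .
$$
By Plancherel's theorem and \eqref{eq:rep}, $\norm{x_k}_{L^2}^2\le h^2\norm{y_k}_{L^2}^2\le h^2f_k(\bG)$. Summing gives the trace bound. Summing the tangent inequalities of the convex functions $f_k$ gives \eqref{eq:subgrad}. Finally, $f_k$ is Lipschitz on the cone with the summable constant $h^2f_k(0)$. So $f$ is Lipschitz and may be differentiated term by term.
\end{proof}

\subsection{The Difference of Two Solutions}
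A change of device may have finite rank while the resulting change of the Riccati operator does not. The next lemma gives conditions that force infinite rank.

\begin{lemma}\label{lem:rank}
Assume \eqref{eq:O}. Let $\bG_1\neq\bG_2$ be nonnegative and admissible, and put $\bE:=\bG_1-\bG_2$ and $\bD:=\bX(\bG_1)-\bX(\bG_2)$. Then $\bD\neq\mathbf 0$. Moreover, $\bD$ has infinite rank in each of the following cases:
\begin{enumerate}[(i)]
\item $\bE$ has infinite rank;
\item $\bA$ is self-adjoint, $\bQ$ is injective and commutes with $\bS(t)$, and $\Ran\bE\cap\cD(|\bA|^{1/2})=\{0\}$;
\item $\bA$ generates a group, $\bQ\ge c\bI$ for some $c>0$, and $\Ran\bE\cap\cD(\bA^*)=\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bX_j=\bX(\bG_j)$ and suppose that $\bD$ has finite rank. Put $F:=\{v:\bX_1v\in\Ran\bD\}$. Since $\bX_1$ is injective, $\dim F\le\rank\bD$. For $\phi,\zeta\in\ker\bD\cap\cD(\bA^*)$, subtracting the two equations \eqref{eq:are} gives $(\bX_1\phi,\bE\bX_1\zeta)=0$. A dense subspace meets a closed subspace of finite codimension densely, so this holds for all $\phi,\zeta\in\ker\bD$. Since $(\bX_1\ker\bD)^\perp=F$, we obtain
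\begin{equation}\label{eq:EF}
\bE F^\perp\subset F .
\end{equation}
Thus $\rank\bE\le2\rank\bD$. This proves $\bD\ne\mathbf 0$ and case (i).

For the other cases, let $V=\cD(|\bA|^{1/2})$ or $V=\cD(\bA^*)$, respectively. It suffices to show that $F\subset V$. Indeed, \eqref{eq:EF} and $\Ran\bE\cap V=\{0\}$ then give $\bE F^\perp=\{0\}$. By self-adjointness $\Ran\bE\subset F\subset V$, so $\bE=\mathbf 0$, a contradiction.

In case (ii), let $\bPi$ be the spectral projection of $\bA$ for $(-\infty,-1]$. Let $\bY:=\bQ\,\vartheta(\bA)$, where $\vartheta(\lambda)=-1/(2\lambda)$ for $\lambda\le-1$ and $\vartheta(\lambda)=0$ otherwise. The operator $\bY=\bY\bPi$ commutes with $\bS(t)$ and is injective on $\Ran\bPi$. For $\phi,\zeta\in\cD(\bA)$, differentiate $(\bS(t)\bPi\phi,\bX_j\bT_j(t)\zeta)$ and $(\bS(t)\bPi\phi,\bY\bT_j(t)\zeta)$ and integrate over $(0,\infty)$. This gives
$$
\bPi\bX_j=\int_0^\infty\bS\bPi\bQ\bT_j\,dt,\qquad
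\bY=\int_0^\infty\bS\bPi\bQ\bT_j\,dt+\bY\bK_j,\qquad
\bK_j:=\int_0^\infty\bS\bPi\bG_j\bX_j\bT_j\,dt .
$$
Hence $\bPi\bX_j=\bY(\bI-\bK_j)$. Since $\||\bA|^{1/2}\bS(t)\bPi\|\le t^{-1/2}$ and $\bT_j$ decays exponentially, $\Ran\bK_j\subset V\cap\Ran\bPi$. If $\bX_1v=\bD w$, applying $\bPi$ and cancelling $\bY$ yields $\bPi v=\bK_1v+(\bK_2-\bK_1)w\in V$. Also $(\bI-\bPi)v\in V$, because $\bA$ is bounded above. Hence $F\subset V$.

In case (iii), $\bT_1$ is a group, so \eqref{eq:rep} shows that $\bX_1$ has a bounded inverse. On $\cD(\bA^*)$ the Riccati equation reads
$$
\bX_1^{-1}\bA\bX_1=-\bA^*+\bG_1\bX_1-\bX_1^{-1}\bQ .
$$
The right side is a generator with domain $\cD(\bA^*)$, and the left side is a generator with domain $\bX_1^{-1}\cD(\bA)$. One generator cannot properly extend another, so these domains agree. Since $\bD$ has finite rank, $\Ran\bD=\bD\cD(\bA^*)\subset\cD(\bA)$. Hence $F\subset\cD(\bA^*)$.
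\end{proof}

\section{Minimizers of a Family of Quadratic Forms}\label{sec:forms}

In this section $\cZ$ is a real separable Hilbert space and $K$ is any set. Given operators $\bY_p\in\sL^s(\cZ)$ and a function $\psi:K\to\R$, we consider the minimizers over $p\in K$ of
$$
J_Z(p):=(Z,\bY_pZ)+\psi(p),\qquad Z\in\cZ .
$$
No regularity of $\psi$ is assumed. The first lemma is the standard differentiability argument; compare \cite{zajicek,cox}.

\begin{lemma}\label{lem:first}
For almost every $Z$, any two minimizers $p,q$ of $J_Z$ satisfy $\bY_pZ=\bY_qZ$ and $\psi(p)=\psi(q)$.
\end{lemma}

\begin{proof}
Fix a diffuse measure $\mu$ with basis $(f_k)$. Let $K_n:=\{p:\norm{\bY_p}\le n,\ |\psi(p)|\le n\}$ and, when this set is nonempty, $V_n(Z):=\inf_{K_n}J_Z$. The function $V_n$ is locally Lipschitz, and $V_n-n\norm\cdot^2$ is concave. Its one-sided derivatives along $f_k$ are therefore Borel functions, and they agree at all but countably many points of each line parallel to $f_k$. So for $\mu$-almost every $Z$ all the partial derivatives $\partial_kV_n(Z)$ exist.

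Let $p,q$ minimize $J_Z$ for such a $Z$, and choose $n$ with $p,q\in K_n$. The function $Z'\mapsto J_{Z'}(p)-V_n(Z')$ is nonnegative and vanishes at $Z$. Hence $2(f_k,\bY_pZ)=\partial_kV_n(Z)$, and the same holds for $q$. Thus $\bY_pZ=\bY_qZ$, and equality of the costs gives $\psi(p)=\psi(q)$.
\end{proof}

The second lemma turns a quadratic inequality into a bound on the size of a set.

\begin{lemma}\label{lem:graph}
Let $s\ge1$ be an integer and let $\mathcal M$ be a metric space with $\cH^s(\mathcal M)=0$. Let $\Sigma$ be a set of triples $(m,Z,\bB)\in\mathcal M\times\cZ\times\sL^s(\cZ)$ with $\ind\bB\ge s$. Suppose that there is a constant $C$ such that any two triples in $\Sigma$ satisfy
\begin{equation}\label{eq:cone}
(\Delta,(\bB_1+\bB_2)\Delta)\le C\big(\rho^2+\rho\norm\Delta+\norm\Delta^4\big),
\qquad\Delta:=Z_2-Z_1,\quad\rho:=\operatorname{dist}(m_1,m_2).
\end{equation}
Then the set of all $Z$ that occur in $\Sigma$ is negligible.
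\end{lemma}

\begin{proof}
Fix a diffuse measure $\mu$ with basis $(f_k)$. By approximation, each $\bB$ is positive definite on an $s$-dimensional subspace spanned by finite rational combinations of the $f_k$. We split $\Sigma$ into countably many parts and treat each separately. We may thus assume that there are one such subspace $F$ and one integer $n$ with
$$
\norm\bB\le n,\qquad(\xi,\bB\xi)\ge\norm\xi^2/n\quad(\xi\in F)
$$
for all triples. Since $\cZ$ is separable, we may also assume that $C\norm\Delta^2\le1/(2n)$ for all pairs.

Write $\Delta=\xi+y$ with $\xi\in F$ and $y\in F^\perp$. Then
$$
(\Delta,\bB_j\Delta)\ge\frac{\norm\xi^2}n-2n\norm\xi\norm y-n\norm y^2\ge\frac{\norm\Delta^2}{2n}-4n^3\norm y^2 .
$$
Inserting this in \eqref{eq:cone} gives $\norm\Delta^2/(2n)\le8n^3\norm y^2+C\rho^2+C\rho\norm\Delta$, and therefore $\norm\Delta\le C'(\rho+\norm y)$. So the $F$-component of $Z$ is a Lipschitz function of $m$ and of the $F^\perp$-component of $Z$. Extend this function, one coordinate at a time, to a map $\Gamma:\mathcal M\times F^\perp\to F$ with some Lipschitz constant $C''$.

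For each $j\ge1$, cover $\mathcal M$ by closed balls with centers $m_{jk}$ and radii $\rho_{jk}$ such that $\sum_k\rho_{jk}^s<1/j$. Every $Z$ occurring in $\Sigma$ lies in the Borel set
$$
\bigcap_j\bigcup_k\big\{\xi+y:\ \xi\in F,\ y\in F^\perp,\ \norm{\xi-\Gamma(m_{jk},y)}\le C''\rho_{jk}\big\}.
$$
This set meets each translate of $F$ in a set of measure $O(1/j)$ for every $j$. Hence it is $\mu$-null.
\end{proof}

We can now bound the difference of two optimal operators.

\begin{proposition}\label{prop:index}
Let $s\ge1$ be an integer, and assume one of the following:
\begin{enumerate}[(a)]
\item $\cH^s(\{\bY_p:p\in K\})=0$;
\item $K=\R^s$, the map $p\mapsto\bY_p$ has a locally Lipschitz derivative, and $\psi(p)=\frac\beta2\norm p^2$ with $\beta>0$.
\end{enumerate}
Then for almost every $Z$, any two minimizers $p,q$ of $J_Z$ satisfy $\ind(\bY_p-\bY_q)<s$.
\end{proposition}

\begin{proof}
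Call $(Z,p,q)$ \emph{exceptional} if $p,q$ minimize $J_Z$ and $\bB:=\bY_p-\bY_q$ satisfies $\bB Z=0$ and $\ind\bB\ge s$. By Lemma \ref{lem:first}, it suffices to show that the $Z$ occurring in exceptional triples form a negligible set. By a countable decomposition we may assume $\norm Z\le n$, and in case (b) also $\norm p\le n$.

For an exceptional triple we have $\psi(p)=\psi(q)$. Hence, for every $Z'$,
$$
J_{Z'}(p)-J_{Z'}(q)=(Z',\bB Z')=(Z'-Z,\bB(Z'-Z)).
$$
Take two exceptional triples and put $\Delta=Z_2-Z_1$. Since $p_2$ minimizes $J_{Z_2}$,
$$
(\Delta,\bB_1\Delta)=J_{Z_2}(p_1)-J_{Z_2}(q_1)\le J_{Z_2}(p_1)-J_{Z_2}(p_2).
$$
Add the inequality with the indices exchanged. The values of $\psi$ cancel, and we get
\begin{equation}\label{eq:pair}
(\Delta,(\bB_1+\bB_2)\Delta)\le\big(Z_1+Z_2,(\bY_{p_1}-\bY_{p_2})\Delta\big)\le2n\norm{\bY_{p_1}-\bY_{p_2}}\norm\Delta .
\end{equation}
In case (a), Lemma \ref{lem:graph} applied to the triples $(\bY_p,Z,\bB)$ completes the proof.

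In case (b) the parameter set is only $\cH^{s+1}$-null, so we need one more positive direction. It comes from stationarity. Since $p\ne q$ and $\norm p=\norm q$, we have $p\ne0$. Put $\bN_p:=\bd\bY_p(p)$ and $\ell:=\bN_pZ$. Differentiating $J_Z(tp)$ at $t=1$ gives
\begin{equation}\label{eq:stat}
(\ell,Z)=(Z,\bN_pZ)=-\beta\norm p^2\ne0 .
\end{equation}
Let $F$ be an $s$-dimensional subspace on which $\bB$ is positive definite. Then $Z\notin F$, because $Z\neq0$ and $\bB Z=0$. The operator $\widetilde\bB:=\bB+\ell\otimes\ell$ satisfies
$$
\big(\xi+tZ,\widetilde\bB(\xi+tZ)\big)=(\xi,\bB\xi)+(\ell,\xi+tZ)^2,\qquad\xi\in F,\ t\in\R .
$$
By \eqref{eq:stat} this is positive unless $\xi=0$ and $t=0$. Thus $\ind\widetilde\bB\ge s+1$.

For two exceptional triples put $\rho=\norm{p_1-p_2}$. The maps $\bY_p$, $\bN_p$ and $\norm p^2$ are Lipschitz on $\{\norm p\le n\}$. Subtracting the two identities \eqref{eq:stat} gives
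$$
\big|2(\ell_1,\Delta)+(\Delta,\bN_{p_1}\Delta)\big|=\big|(Z_2,\bN_{p_1}Z_2)-(Z_1,\bN_{p_1}Z_1)\big|\le C\rho .
$$
Hence $(\ell_1,\Delta)^2\le C'(\rho^2+\norm\Delta^4)$, and the same holds for $\ell_2$. Together with \eqref{eq:pair}, this is \eqref{eq:cone} for the triples $(p,Z,\widetilde\bB)$. Lemma \ref{lem:graph} applies with $\mathcal M=\R^s$ and with $s+1$ in place of $s$.
\end{proof}

For the design problems we take $\cZ=H^r$ and let $\bY_p$ act as $\bX_p:=\bX(\bG_p)$ on each component. Then $(Z,\bY_pZ)=\tr(\bX_p\bW_Z)$ and $\norm{\bY_p-\bY_q}=\norm{\bX_p-\bX_q}$. If $\bX_p-\bX_q$ is positive definite on $F\subset H$, then $\bY_p-\bY_q$ is positive definite on $F^r$, which has real dimension $\nu r\dim F$. So the conclusion of Proposition \ref{prop:index} gives $\nu r\ind(\bX_p-\bX_q)<s$. Exchanging $p$ and $q$ and using \eqref{eq:rank}, we obtain
\begin{equation}\label{eq:count}
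\rank(\bX_p-\bX_q)\le2\left\lfloor\frac{s-1}{\nu r}\right\rfloor .
\end{equation}

\section{Trace Minimization with a Control Penalty}\label{sec:p1}

\subsection{Problem Statement}
Let $\sP$ be a real Hilbert space and let $\bG_p\ge0$ be admissible for every $p\in\sP$. We minimize the functional $\cJ_\beta$ of \eqref{eq:J1} over $\sP$. We first fix the weight and ask how large $\beta$ must be. We then fix $\beta$ and let the weight vary.

\subsection{The Optimality System and the Exact Threshold}
In this subsection $\bA$ is stable and $f(0)=\tr(\bX(0)\bW)<\infty$. The latter holds if $\bQ$ or $\bW$ is of trace class. Given $g,L>0$, we consider Fr\'echet differentiable maps $\sP\ni p\mapsto\bG_p\in\sJ_1^s(H)$ with
\begin{equation}\label{eq:class}
\bG_p\ge0,\qquad\norm{\bG_p}_1\le g,\qquad\norm{\bd\bG_p-\bd\bG_q}_{\sL(\sP;\sJ_1^s(H))}\le L\norm{p-q}.
\end{equation}
The first-order optimality system of \cite{cheung} consists of the Riccati equation, the dual equation and the condition $\beta p=\bd\bG_p^*\bX\bLambda\bX$. It is therefore the equation
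$$
\xi(p):=\beta p-\bd\bG_p^*\bPhi(\bG_p)=0,\qquad\text{where }(\bd\bG_p^*\bPhi,u):=\tr(\bPhi\,\bd\bG_p(u)).
$$
The threshold is governed by the number
$$
\kappa(g):=\sup\{\norm{\bPhi(\bG)}:\ \bG\ge0,\ \norm\bG_1\le g\}.
$$
Lemma \ref{lem:convex} and $\bX(0)=\int_0^\infty\bS\bQ\bS^*dt$ give, for every $g$,
\begin{equation}\label{eq:kappa}
\kappa(g)\le h^2\tr(\bX(0)\bW)\le\frac{M^4}{2\alpha^3}\norm\bQ\norm\bQ_1\norm\bW ,
\end{equation}
where the last bound is for trace-class $\bQ$.

\begin{theorem}\label{thm:threshold}
Let $\bA$ be stable, let $\tr(\bX(0)\bW)<\infty$, and let $g,L>0$.
\begin{enumerate}[(a)]
\item If $\beta>L\kappa(g)$, then for every family satisfying \eqref{eq:class}, $\cJ_\beta$ is strongly convex with modulus $\beta-L\kappa(g)$. It has exactly one minimizer, and this is the only solution of the optimality system.
\item If $0<\beta<L\kappa(g)$, there is a smooth injective family on $\sP=\R$ satisfying \eqref{eq:class} for which $\cJ_\beta$ has at least two minimizers. Its Lipschitz constant can be taken arbitrarily small.
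\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:class}, $\norm{\bG_q-\bG_p-\bd\bG_p(q-p)}_1\le\frac L2\norm{q-p}^2$. With \eqref{eq:subgrad} this gives
$$
\cJ_\beta(q)\ge\cJ_\beta(p)+(\xi(p),q-p)+\frac{\beta-L\kappa(g)}2\norm{q-p}^2,\qquad p,q\in\sP .
$$
So $\cJ_\beta$ is strongly convex. By Lemma \ref{lem:convex} it is continuous and has G\^ateaux gradient $\xi$. The assertions follow.

(b) Choose $\bG_\circ\ge0$ with $\norm{\bG_\circ}_1\le g$ and a unit vector $v$ such that $a:=(v,\bPhi(\bG_\circ)v)>\beta/L$. By \eqref{eq:fk}, $(v,\bPhi(\bG)v)$ is the sum of the nonnegative continuous functions $-\bd f_k(\bG)[v\otimes v]$, so it is lower semicontinuous in $\bG$. After multiplying $\bG_\circ$ by a factor close to $1$, we may assume $\norm{\bG_\circ}_1<g$. Let $\chi$ be a translate of a positive multiple of $1+\tanh$, chosen so that $\chi''(0)=\max|\chi''|=1$. Put
$$
\bG_p:=\bG_\circ+L\varepsilon^2\chi(p/\varepsilon)\,v\otimes v,\qquad p\in\R .
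$$
For small $\varepsilon$ this family is injective, satisfies \eqref{eq:class} and has Lipschitz constant $O(\varepsilon)$. By Lemma \ref{lem:convex},
$$
\varepsilon^{-2}\big[\cJ_\beta(\varepsilon u)-f(\bG_\circ)\big]\longrightarrow\frac\beta2u^2-La\chi(u)\qquad(\varepsilon\to0)
$$
for each $u\in\R$. The limit has second derivative $\beta-La<0$ at $u=0$. Hence $\cJ_\beta$ is not convex for small $\varepsilon$. Being continuous and superlinear, it has an affine minorant, of slope $\lambda$ say, that touches it at two points. Both points minimize $f(\bG_p)+\frac\beta2(p-\lambda/\beta)^2$. The translated family $p\mapsto\bG_{p+\lambda/\beta}$ has the required properties.
\end{proof}

\begin{remark}
By part (b), no threshold that is valid for the class \eqref{eq:class} is smaller than $L\kappa(g)$, even if it also depends on the Lipschitz constant of $\bG_p$. The contraction constant of \cite{cheung} contains terms that grow with $g$ and with that Lipschitz constant, and these are absent from \eqref{eq:kappa}. For the scalar system $\bA=-\alpha$, convexity gives $\kappa(g)=\bPhi(0)=\bQ^2\bW/(8\alpha^3)$. So the denominator $16\alpha^3$ in the first term of that constant should read $8\alpha^3$.

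The first inequality in \eqref{eq:kappa} cannot be improved by a constant factor. For $\bA=\operatorname{diag}(-1,-\varepsilon)$, $\bQ=c\otimes c$ with $c=(1,\varepsilon^2)$, and $\bW=e_2\otimes e_2$, one finds $h^2=1+\varepsilon^2$, $f(0)=\varepsilon^3/2$ and $\norm{\bPhi(0)}\ge\varepsilon^3/(2(1+\varepsilon)^2)$.
\end{remark}

\subsection{Uniqueness for Every Penalty Parameter}
Below the threshold, uniqueness can fail for a given weight. We now show that such weights are exceptional once there are enough initial states. Stability and trace-class assumptions are no longer needed.

\begin{theorem}\label{thm:penalty}
Let $\R^d\ni p\mapsto\bG_p\in\sL^s(H)$ have a locally Lipschitz derivative and nonnegative admissible values. Let $\beta>0$ and $\nu r\ge d$. Then, for almost every $Z\in H^r$, the functional $\cJ_\beta$ with $\bW=\bW_Z$ attains its minimum, and all its minimizers have the same $\bX_p$ and the same norm.

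If \eqref{eq:O} holds, they also have the same $\bG_p$. If in addition $p\mapsto\bG_p$ is injective, the minimizer is unique.
\end{theorem}

\begin{proof}
The functional is continuous and at least $\frac\beta2\norm p^2$, so it has a minimizer. By Lemma \ref{lem:smooth}, $p\mapsto\bX_p$ has a locally Lipschitz derivative. Proposition \ref{prop:index}(b) gives \eqref{eq:count} with $s=d$ for almost every $Z$, and the right side of \eqref{eq:count} is zero. So any two minimizers have the same $\bX_p$, and hence the same penalty. Under \eqref{eq:O}, Lemma \ref{lem:rank} shows that $\bX_p$ determines $\bG_p$.
\end{proof}

For the examples we take $H$ finite-dimensional, $\bA=-\alpha\bI$ and $\bQ=\eta\bI$, with arbitrary $\alpha,\eta>0$. Then \eqref{eq:O} holds, and
\begin{equation}\label{eq:x}
\bX(\bG)=x(\bG),\qquad x(\lambda):=\frac\eta{\alpha+\sqrt{\alpha^2+\eta\lambda}} ,
\end{equation}
where $x$ is strictly decreasing on $[0,\infty)$.

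\begin{example}[The condition $\nu r\ge d$ is sharp]\label{ex:1}
Let $\nu r<d$, $\beta>0$ and $H=\F^d$. Put
$$
\bG_p:=\frac{\norm p^2\bI-b(p)\,p\otimes p}{1+\norm p^2},\qquad b(p):=\frac{2+\tanh p_1}4,\qquad p\in\R^d .
$$
This family is nonnegative, and it is bounded together with all its derivatives. With $\sigma=\norm p^2/(1+\norm p^2)$, formula \eqref{eq:x} gives, for $p\neq0$,
$$
\cJ_\beta(p)=x(\sigma)\norm Z^2+\frac\beta2\norm p^2+\big[x((1-b(p))\sigma)-x(\sigma)\big]\sum_i\frac{|(p,z_i)|^2}{\norm p^2}.
$$
The first two terms depend only on $\norm p$. For large $\norm Z$, their sum is minimal at some radius $\rho>0$ and not at $0$. The last term is nonnegative and vanishes on $F_Z:=\{p\in\R^d:(p,z_i)=0\text{ for all }i\}$. So every $p\in F_Z$ with $\norm p=\rho$ is a minimizer.

Choose $Z_*$ of large norm such that the $\nu r$ real equations defining $F_{Z_*}$ are $p_2=\dots=p_{\nu r+1}=0$. For all $Z$ near $Z_*$, the space $F_Z$ contains a vector $p$ with $\norm p=\rho$ and $p_1\ne0$. Then $p$ and $-p$ are minimizers, and $\bX_p\neq\bX_{-p}$ because $b(p)\ne b(-p)$.
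\end{example}

\section{Trace Constraints and General Penalties}\label{sec:p2}

\subsection{Problem Statement}
Let $K$ be any set of designs, let $\bG_p\ge0$ be admissible for $p\in K$, and let $\psi:K\to\R$ be any function. We consider
\begin{equation}\label{eq:general}
\min_{p\in K}\ \tr(\bX_p\bW_Z)+\psi(p).
\end{equation}
For trace-class $\bG_p$, the choice $\psi(p)=\frac\beta2[\tr(\bG_p)-\gamma]^2$ gives \eqref{eq:J2}. The exactly constrained problem is obtained by taking $\psi=0$ and replacing $K$ by
$$
K_\gamma:=\{p\in K:\tr(\bG_p)=\gamma\}.
$$
Weights $\bW_0+\bW_Z$ with a fixed $\bW_0$ are also covered, by adding $\tr(\bX_p\bW_0)$ to $\psi$ when this is finite.

We begin with an example showing that, for this problem, size conditions cannot replace a condition on the weight.

\begin{example}\label{ex:2}
Let $\nu r\le d$, $K=\R^d$, $H=\F^{2d+1}$ and $\gamma>0$. Take $\bA$ and $\bQ$ as in \eqref{eq:x}, and put
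$$
n(p):=\frac{(\cos p_1,\sin p_1,\dots,\cos p_d,\sin p_d,1)}{\sqrt{d+1}},\qquad
\bG_p:=c\,\big(\bI-n(p)\otimes n(p)\big),\qquad c:=\frac\gamma{2d}.
$$
The family and all its derivatives are bounded. The Hilbert--Schmidt norm of $\bd\bG_p(u)$ is a fixed positive multiple of $\norm u$, so $\bd\bG_p^*\bd\bG_p$ is uniformly invertible. Since $\tr(\bG_p)=\gamma$ for all $p$, the penalized and the constrained problems coincide for every $\beta$. Their cost is
$$
x(c)\norm Z^2+\big[x(0)-x(c)\big]\sum_i|(n(p),z_i)|^2 .
$$
Choose $Z_*$ so that the map $p\mapsto((n(p),z_i))_i\in\F^r\cong\R^{\nu r}$ equals $(\cos p_1,\dots,\cos p_{\nu r})$. This map vanishes and is a submersion at the two points $(\pm\frac\pi2,\frac\pi2,\dots,\frac\pi2)$. By the implicit function theorem, for every $Z$ near $Z_*$ the corresponding map has a zero near each of these points. The two zeros are minimizers with different $\bG_p$ and different $\bX_p$. The same holds for all nonzero multiples of such $Z$.

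Here $\alpha$ and $\beta$ may be arbitrarily large, and $\gamma$, $\bQ$ and $\bW_Z$ arbitrarily small. So these conditions do not give the uniqueness asserted in \cite[Theorem 3 and Corollary 1]{cheung}.
\end{example}

\subsection{Uniqueness of the Minimizer}
One more initial state restores uniqueness.

\begin{theorem}\label{thm:general}
Let $\bG_p\ge0$ be admissible for $p\in K$, let $\psi:K\to\R$ be arbitrary, and suppose that $\cH^s(\{\bG_p:p\in K\})=0$ for an integer $s\ge1$. This holds with $s=d+1$ if $K\subset\R^d$ and $p\mapsto\bG_p$ is locally Lipschitz.
\begin{enumerate}[(a)]
\item For every $r\ge1$ and almost every $Z\in H^r$, any two minimizers $p,q$ of \eqref{eq:general} satisfy \eqref{eq:count}.
\item If $\nu r\ge s$, then for almost every $Z\in H^r$ all minimizers of \eqref{eq:general} have the same $\bX_p$. Under \eqref{eq:O} they have the same $\bG_p$, and there is at most one minimizer if also $p\mapsto\bG_p$ is injective. For smooth families on $\R^d$, the condition $\nu r\ge d+1$ cannot be weakened.
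\item Let $\nu r\ge s$. Let $K$ be a compact metric space, let $p\mapsto\bG_p$ be continuous into $\sJ_1^s(H)$, and let $K_\gamma\ne\emptyset$. Then the penalized and the constrained problems have minimizers. For almost every $Z$, the constrained minimizers share one Riccati operator $\bX_{opt}$, and any minimizers $p_\beta$ of $\cJ_{\beta,\gamma}$ satisfy $\norm{\bX_{p_\beta}-\bX_{opt}}\to0$ as $\beta\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\{\bG_p\}$ is separable, since it is $\cH^s$-null, and $\bG\mapsto\bX(\bG)$ is locally Lipschitz by Lemma \ref{lem:smooth}. Hence $\{\bX_p\}$ is $\cH^s$-null, and Proposition \ref{prop:index}(a) gives (a). Part (b) follows from (a), Lemma \ref{lem:rank} and Example \ref{ex:2}.

In (c), minimizers exist by compactness, and (b) applied to $K_\gamma$ gives $\bX_{opt}$. Comparison with a constrained minimizer gives
$$
\tr(\bX_{p_\beta}\bW_Z)+\frac\beta2\big[\tr(\bG_{p_\beta})-\gamma\big]^2\le\tr(\bX_{opt}\bW_Z).
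$$
So every cluster point of $p_\beta$ as $\beta\to\infty$ lies in $K_\gamma$ and is a constrained minimizer. The convergence follows from compactness and continuity.
\end{proof}

\subsection{A Single Initial State}
The LQR problem with one initial state corresponds to $r=1$. By \eqref{eq:count}, two optimal Riccati operators then differ by an operator of finite rank. Lemma \ref{lem:rank} often rules this out.

\begin{theorem}\label{thm:one}
Assume \eqref{eq:O}. Let $\{\bG_p:p\in K\}$ be a set of nonnegative admissible operators of finite Hausdorff dimension. Suppose that any two distinct members satisfy one of the conditions (i)--(iii) of Lemma \ref{lem:rank}. Then, for any $\psi:K\to\R$ and almost every $z_0\in H$, all minimizers of $(z_0,\bX_pz_0)+\psi(p)$ have the same $\bG_p$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:general}(a) with $r=1$ and an integer $s$ larger than the dimension. For almost every $z_0$ and any two minimizers, $\bX_p-\bX_q$ has finite rank. By Lemma \ref{lem:rank}, $\bG_p=\bG_q$.
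\end{proof}

We apply this to actuator placement. Let $\Omega\subset\R^N$ be bounded and open, let $\rho>0$, and suppose that the compact set
$$
K:=\{(p_1,\dots,p_m)\in\Omega^m:\operatorname{dist}(p_j,\partial\Omega)\ge\rho\text{ for all }j\}
$$
is nonempty. Let $b_y$ be the indicator function of the ball with center $y$ and radius $\rho$. With Dirichlet boundary conditions, consider the systems
$$
\partial_tz=\Delta z+\sum_{j=1}^mb_{p_j}u_j,\qquad\qquad
\partial_t^2w+a\,\partial_tw=\Delta w+\sum_{j=1}^mb_{p_j}u_j\quad(a>0).
$$
For the heat equation, $H=L^2(\Omega)$ and $\bQ=(-\Delta)^{-\sigma}$ with any $\sigma\ge0$. For the wave equation, $H=H_0^1(\Omega)\times L^2(\Omega)$ with the energy norm and $\bQ=\bI$. In both cases $\mathbf R$ is a positive multiple of the identity.

\begin{corollary}\label{cor:pde}
For either system, any $m\ge1$ and almost every $z_0\in H$, the cost $(z_0,\bX_pz_0)$ attains its minimum on $K$, and the minimizer is unique up to a permutation of $p_1,\dots,p_m$. The same holds after adding any continuous penalty.
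\end{corollary}

\begin{proof}
Both systems are stable and satisfy \eqref{eq:O}. The operator $\bG_p$ is a fixed multiple of $\sum_jb_{p_j}\otimes b_{p_j}$, where for the wave equation $b_y$ is identified with $(0,b_y)$. Since $\norm{b_y-b_{y'}}_{L^2}\le C|y-y'|^{1/2}$, the map $p\mapsto\bG_p$ is H\"older continuous of order $1/2$. So a minimizer exists, and $\{\bG_p\}$ has Hausdorff dimension at most $2mN$.

A function in the range of $\bG_p-\bG_q$ takes finitely many values. If it lies in $H_0^1(\Omega)$, its gradient vanishes almost everywhere, so it is zero. For the heat equation $\cD(|\bA|^{1/2})=H_0^1(\Omega)$, so condition (ii) holds. The wave equation generates a group and $\cD(\bA^*)\subset H_0^1(\Omega)\times H_0^1(\Omega)$, so condition (iii) holds. By Theorem \ref{thm:one}, the optimal $\bG_p$ is unique for almost every $z_0$.

Finally, the Fourier transforms of distinct translates $b_y$ are one nonzero entire function times distinct exponentials. So these translates are linearly independent, and so are the operators $b_y\otimes b_y$. Hence $\bG_p$ determines the centers with their multiplicities.
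\end{proof}

\section{Discussion}\label{sec:discussion}

The results describe two regimes. For a stable system and a prescribed weight, uniqueness throughout the class \eqref{eq:class} holds above the threshold $L\kappa(g)$ and fails below it. For almost every weight generated by enough initial states, the size of the penalty and the stability margin play no role in the uniqueness of the optimal Riccati operator. The number of real initial states needed is $d$ for the quadratic penalty and $d+1$ in general, and it is one for the systems of Corollary \ref{cor:pde}.

The second regime has limits. The exceptional set depends on the family and on the penalty, and the theorems do not decide whether a particular initial state belongs to it. They concern global minimizers and do not exclude other local minima, so they do not by themselves justify a descent method. They also require a family of finite Hausdorff dimension, whereas Theorem \ref{thm:threshold} allows any parameter space. It would be useful to know whether one initial state suffices for finitely many actuators in a convection--diffusion equation, or under a partial observation $\bQ$, where Lemma \ref{lem:rank} does not apply.

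\end{document}
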